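# Diffusivity Estimation under Unknown Advection: Minimax Rates for the Spectral Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusivity of a stationary linear stochastic advection–diffusion equation on the torus of dimension $d\ge2$ is estimated from $N$ Fourier modes, observed continuously on a fixed time interval. The noise is $(-\Delta)^{-\gamma}\mathrm dW$ with $\gamma\ge0$. The velocity field is unknown, time-independent, divergence-free and of Hölder regularity $s\ge0$. It is shown that no estimator converges uniformly faster than $N^{-\rho/d}$, where

$$\rho=\min\Big\{1+\frac d2,\ \frac{(d+4)(1+s)}{3+2s}\Big\}.$$

The obstruction is the eddy diffusivity of unobserved scales. For $\gamma<(d+2)/4$, an estimator attaining this rate is constructed whenever $d\le5$ or $s\ge d/4-1$. For such noise, in every dimension $d\geq 2$, the advection-free rate $N^{-1/2-1/d}$ is therefore attainable if and only if $s\ge(d-2)/4$, and the minimax rate for bounded velocity fields in dimension three is $N^{-7/9}$.

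## 1 Introduction

A diffusing substance is often carried by a flow about which little is known. A basic model is

$$\mathrm dX_t=\theta\Delta X_t\,\mathrm dt-v\cdot\nabla X_t\,\mathrm dt+(-\Delta)^{-\gamma}\mathrm dW_t,\tag{1.1}$$

where the diffusivity $\theta>0$ is to be estimated and the velocity field $v$ is a nuisance parameter. In the spectral approach, the data are the first $N$ Fourier modes of $X$ on $[0,T]$. For $v=0$, the optimal rate is $N^{-1/2-1/d}$.

Pasemann [Pas21] studies how spectral estimators react to a misspecified drift. For an advection term with a sufficiently regular velocity field, he obtains the rate $N^{-a}$, $a<1/d$, for the estimator $\hat\theta^{\rm lin}_N$ that ignores this term [Pas21, Remark 2.21; see also Theorem 2.27 and Remark 2.28]. His estimator $\hat\theta_N^{\rm full}$ has the rate $N^{-1/2-1/d}$, but it needs the modes of $v\cdot\nabla X$ as additional data. We ask how much of the gap between these rates can be closed when $v$ is unknown.

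### Context and Literature

The spectral approach for commuting operators is developed in [HR95]. Known non-commuting perturbations are treated in [LR99], and semilinear equations in [PS20, Pas21].

For local measurements, [ATW24] finds the optimal rates for constant diffusivity, transport and reaction coefficients. In [ST24], a velocity field of Hölder regularity in $(1,2]$ is estimated nonparametrically. The diffusivity may be unknown there, but it is only needed at the rate of the velocity. Lower bounds under measurement noise are given in [PR25]. We know of no earlier minimax result for the diffusivity in (1.1) with a function-valued velocity as nuisance parameter.

The enhancement of diffusion by small-scale incompressible flows is classical [MK99]. Its dependence on the temporal frequency is known as the memory effect [HB09]. For particle trajectories, the sampling rate decides whether the molecular or the eddy diffusivity is seen [CP09]. We turn these phenomena into information bounds. The resulting elbow in the rate resembles the one for quadratic functionals of a density [BR88].

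### Main Results and Outline

We consider the stationary solution of (1.1) on the torus, with $d\ge2$, $\gamma\ge0$, and a time-independent divergence-free field $v$ in a Hölder ball of regularity $s\ge0$. The modes $0<|k|\le K$ are observed, so that $N$ is of order $K^d$. Set

$$\rho=\min\Big\{1+\frac d2,\ \frac{(d+4)(1+s)}{3+2s}\Big\}.\tag{1.2}$$

Then $\rho=1+d/2$ if and only if $s\ge(d-2)/4$.

- No estimator converges uniformly faster than $K^{-\rho}$ (Theorem 3.3).
- If $\gamma<(d+2)/4$ or $s>2\gamma-(d+6)/4$, there is an estimator with uniform error $O_{\mathbb P}(K^{-\rho}+K^{-3-2s})$ (Theorem 5.3).
- If in addition $d\le5$ or $s\ge d/4-1$, then $K^{-\rho}$ is the minimax rate (Corollary 5.4).
- For $s<(d-2)/4$, the worst-case error of $\hat\theta^{\rm lin}_N$ is at least of order $K^{-2-2s}$, which is larger than $K^{-\rho}$ (Proposition 3.4).

The range $\gamma<(d+2)/4$ contains white noise, and in each dimension it overlaps the range $\gamma>d/4$ of [Pas21]. Unlike [Pas21], our upper bound does not cover reaction terms or compressible flows.

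Section 2 fixes the setting and Section 3 contains the lower bound. Section 4 analyzes a class of quadratic statistics, from which the estimator is built in Section 5.

### A First Example

The following informal computation explains the exponent. For an integer $Q\gg K$, let

$$v(x)=A\,(\cos Qx_2,\dots,\cos Qx_d,\cos Qx_1),\tag{1.3}$$

with $A$ of order $Q^{-s}$. At temporal frequency $\omega$, an observed mode behaves as if the diffusivity were

$$\theta+\delta\,\frac{\theta Q^2}{i\omega+\theta Q^2},\qquad\delta=\frac{A^2}{2\theta Q^2}.$$

The usual estimators rely on frequencies of order $K^2$, where this is close to $\theta+\delta$.

The imaginary part distinguishes the flow from a true change of diffusivity. It alters the spectral density of a mode by a relative amount $\delta K^2/Q^2$ on a band of width $Q^2$. Hence the flow should be detectable only if $K^dQ^2(\delta K^2/Q^2)^2$ is large. At the borderline, $\delta$ is of order $K^{-(d+4)(1+s)/(3+2s)}$.

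Conversely, the Kramers–Kronig relation recovers $\delta$ from the imaginary part. The main task for the upper bound is to find a version of this relation that works for all velocity fields at once, without separation of scales.

## 2 The Setting

Let $d\ge2$, and equip $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with the normalized Lebesgue measure. Let $H$ be the complex Hilbert space with orthonormal basis $\Phi_k(x)=e^{ik\cdot x}$, $k\in\mathbb Z^d\setminus\{0\}$. Matrix entries of an operator $C$ are written $C_{kl}=\langle C\Phi_l,\Phi_k\rangle$. Let $W$ be a two-sided cylindrical Wiener process on the real-valued functions in $H$, and let $B=(-\Delta)^{-\gamma}$ with known $\gamma\ge0$. We omit a noise intensity, since quadratic variations would identify it.

For a bounded, real, divergence-free field $v$ with Fourier coefficients $\hat v_q$, the operator $V=-v\cdot\nabla$ is skew-symmetric, and

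$$V_{kl}=-il\cdot\hat v_{k-l}=-ik\cdot\hat v_{k-l}.\tag{2.1}$$

Thus $\mathcal L=\theta\Delta+V$ generates a semigroup with $\|e^{t\mathcal L}\|\le e^{-\theta t}$. The modes of the stationary solution to (1.1) are

$$x_k(t)=\int_{-\infty}^t\langle\mathrm dW_r,Be^{(t-r)\mathcal L^*}\Phi_k\rangle.$$

They are continuous, centered and jointly Gaussian, with $x_{-k}=\overline{x_k}$. With the resolvent $\mathcal R(\omega)=(i\omega-\mathcal L)^{-1}$, Plancherel's theorem gives

$$\mathbb E\big[x_k(t+t')\overline{x_l(t)}\big]=\frac1{2\pi}\int e^{i\omega t'}S_{kl}(\omega)\,\mathrm d\omega,\qquad S=\mathcal RB^2\mathcal R^*.\tag{2.2}$$

As $\|B\|\le1$, we have

$$\int S_{kk}(\omega)\,\mathrm d\omega\le\pi/\theta.\tag{2.3}$$

We observe $x_k(t)$ for $0<|k|\le K$ and $0\le t\le T$. The law of these data is $\mathbb P_{\theta,v}$.

The diffusivity lies in $\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$. Fix a smooth radial function $\varphi:\mathbb R^d\to[0,1]$ which equals one for $|\xi|\le1/2$ and zero for $|\xi|\ge1$. Write $v_{\le M}=\varphi(-i\nabla/M)v$. For $s\ge0$ and a fixed $R>0$, let $\mathcal V_s$ consist of all real divergence-free fields with

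$$\|v\|_\infty\le R,\qquad\|v-v_{\le M}\|_\infty\le RM^{-s}\quad\text{for all }M\ge1.$$

Up to equivalence of norms, this is a ball in the Hölder–Zygmund space $\mathcal C^s$ if $s>0$, and in $L^\infty$ if $s=0$. Its elements satisfy

$$\sum_{|q|\ge M}|\hat v_q|^2\le R^2M^{-2s}.\tag{2.4}$$

Throughout, $K$ is large. The constants in $\lesssim$ and $O(\cdot)$ do not depend on $K$, on $\theta\in\Theta$ or on $v\in\mathcal V_s$.

## 3 The Lower Bound

In this section we make the first example rigorous. We start with an entropy bound that holds on a finite time interval.

**Lemma 3.1.** *Let $\mathbb P_0$ and $\mathbb P_1$ be the laws on $[0,T]$ of centered, stationary, circularly symmetric complex Gaussian processes with spectral densities $S^0(\omega)=c/(\omega^2+\mu^2)$ and $(1+\varepsilon)S^0$, where $c,\mu>0$ and $|\varepsilon|\le1/2$. Then*

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{T+2/\mu}{2\pi}\int\varepsilon(\omega)^2\,\mathrm d\omega.$$

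*Proof.* Let $(e_j)_{j\ge1}$ be the real trigonometric basis of $L^2(0,T)$. The path is determined by

$$y_0=\sqrt{2\mu/c}\;x(0),\qquad y_j=c^{-1/2}\int_0^Te_j(t)\,(\mathrm dx(t)+\mu x(t)\,\mathrm dt),$$

where the integrals are defined by integration by parts. Under $\mathbb P_0$, $x$ is an Ornstein–Uhlenbeck process, so the $y_j$ are independent standard complex normal variables.

Let $u_j(\omega)$ be $\sqrt{S^0(\omega)/2\pi}$ times the value of $y_j$ on the path $t\mapsto e^{i\omega t}$. The $u_j$ are then orthonormal in $L^2(\mathbb R)$, and Parseval's identity gives

$$\sum_{j\ge0}|u_j(\omega)|^2=\frac1{2\pi}\Big(\frac{2\mu}{\omega^2+\mu^2}+T\Big).$$

Under $\mathbb P_1$, the vector $(y_0,\dots,y_n)$ has covariance $I+C$ with $C_{ij}=\int\varepsilon u_i\overline{u_j}$. We have $\|C\|\le1/2$, and $\|C\|_{\rm HS}^2\le\sum_i\|\varepsilon u_i\|^2_{L^2}$ by Bessel's inequality. The relative entropy of this vector is $\operatorname{tr}(C-\log(I+C))\le\|C\|^2_{\rm HS}$. Let $n\to\infty$. □

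**Lemma 3.2.** *Let $Q\ge4K$ be an integer and $0<\alpha\le2^{-s}R/\sqrt d$. Let $v$ be given by (1.3) with $A=\alpha Q^{-s}$, and set $\delta=A^2/(2\theta Q^2)$. Then $v\in\mathcal V_s$. The observed modes, with one taken from each pair $\pm k$, are independent and circularly symmetric. Moreover,*

$$S_{kk}(\omega)=\frac{|k|^{-4\gamma}\,(1+\varepsilon_k(\omega))}{\omega^2+(\theta+\delta)^2|k|^4},\qquad\|\varepsilon_k\|_\infty\lesssim\frac{\delta K}Q,\qquad\int\varepsilon_k^2\,\mathrm d\omega\lesssim\frac{\delta^2K^4}{Q^2},$$

*uniformly in $0<|k|\le K$, $Q$ and $\alpha$.*

*Proof.* The field is divergence-free. The difference $v-v_{\le M}$ is bounded by $A\sqrt d$ and vanishes for $M\ge2Q$. Thus $v\in\mathcal V_s$.

The space $H_k$ spanned by $\Phi_l$, $l\in k+Q\mathbb Z^d$, is invariant under $\mathcal L$, $\mathcal L^*$ and $B$. These spaces are mutually orthogonal for $0<|k|\le K$. So $S_{kl}=0$ for distinct observed $k,l$, including $l=-k$. This gives independence and circular symmetry.

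Write $H_k=\mathbb C\Phi_k\oplus H'$. All modes in $H'$ satisfy $|l|\ge3Q/4$. Let $\mathcal R'$ and $\mathcal R_0'$ be the resolvents at $i\omega$ of the compressions of $\mathcal L$ and $\theta\Delta$ to $H'$. Since $\|V\mathcal R_0'\|\lesssim1/Q$, a Neumann series yields

$$\|\mathcal R'\|\lesssim\frac1{|\omega|+Q^2},\qquad\|\mathcal R'-\mathcal R_0'\|\lesssim\frac1{Q(|\omega|+Q^2)}.$$

The vector $w=V\Phi_k$ lies in $H'$ and has $\|w\|^2=A^2|k|^2/2$. Its modes satisfy $|l|^2=Q^2+O(KQ)$. Therefore

$$\Sigma:=\langle\mathcal R'w,w\rangle=\delta|k|^2\,\frac{\theta Q^2}{i\omega+\theta Q^2}\,\big(1+O(K/Q)\big).$$

Eliminating the $H'$-component in the resolvent equation and using the skew-symmetry of $V$, we obtain

$$\langle\mathcal Rf,\Phi_k\rangle=\frac{\langle f,\Phi_k-\mathcal R'^*w\rangle}{i\omega+\theta|k|^2+\Sigma},\qquad\text{so that}\qquad S_{kk}=\frac{|k|^{-4\gamma}+\|B\mathcal R'^*w\|^2}{|i\omega+\theta|k|^2+\Sigma|^2}.$$

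On $H'$, the norm of $B$ is at most $|k|^{-2\gamma}$. It follows that

$$|k|^{4\gamma}\|B\mathcal R'^*w\|^2\lesssim\frac{\delta|k|^2}{|\omega|+Q^2},\qquad\big|\Sigma-\delta|k|^2\big|\lesssim\delta|k|^2\Big(\frac KQ+\frac{|\omega|}{|\omega|+Q^2}\Big).$$

We divide the second bound by $|i\omega+(\theta+\delta)|k|^2|$ and find

$$|\varepsilon_k(\omega)|\lesssim\delta\Big(\frac KQ\,\frac{|k|^2}{|\omega|+|k|^2}+\frac{|k|^2}{|\omega|+Q^2}\Big).$$

Both estimates follow. □

**Theorem 3.3.** *Let $d\ge2$, $\gamma\ge0$ and $s\ge0$. There is $c>0$ such that for all large $K$,*

$$\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\,v\in\mathcal V_s}\mathbb P_{\theta,v}\big(|\hat\theta-\theta|\ge cK^{-\rho}\big)\ge\frac14,$$

*where the infimum runs over all measurable functions of the observed modes.*

*Proof.* Let $\theta=\theta_-$. By Pinsker's inequality and the two-point method [Tsy09, Chapter 2], it suffices to find $v\in\mathcal V_s$ and $\delta$ of order $K^{-\rho}$ with $\mathrm{KL}(\mathbb P_{\theta,v}\|\mathbb P_{\theta+\delta,0})\le1/2$.

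If $s<(d-2)/4$, take $Q=\lceil K^{(d+4)/(6+4s)}\rceil$, which exceeds $4K$ for large $K$. Let $v$ and $\delta$ be as in Lemma 3.2. Then $\delta$ is of order $\alpha^2K^{-\rho}$. Summing Lemma 3.1 over the independent modes gives

$$\mathrm{KL}(\mathbb P_{\theta,v}\|\mathbb P_{\theta+\delta,0})\lesssim\delta^2K^{d+4}Q^{-2}\lesssim\alpha^4.$$

If $s\ge(d-2)/4$, take $v=0$ and $\delta=\alpha K^{-1-d/2}$. The spectral densities of $x_k$ differ by a factor $1+\varepsilon_k$ with $|\varepsilon_k|\lesssim\delta|k|^4/(\omega^2+|k|^4)$. Lemma 3.1 bounds the entropy by a multiple of $\delta^2K^{d+2}=\alpha^2$.

In both cases, a sufficiently small $\alpha$ proves the claim. □

The same flows limit the estimator $\hat\theta_N^{\rm lin}$ of [Pas21, (2.26)]. With its contrast parameter set to $\gamma$, Itô's formula gives

$$\hat\theta^{\rm lin}_N=\frac{\sum_{0<|k|\le K}|k|^{2+4\gamma}\big(T|k|^{-4\gamma}+|x_k(0)|^2-|x_k(T)|^2\big)}{2\sum_{0<|k|\le K}|k|^{4+4\gamma}\int_0^T|x_k(t)|^2\,\mathrm dt}.$$

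**Proposition 3.4.** *Let $s<(d-2)/4$ and $\theta\in\Theta$. There are $c>0$ and $v_K\in\mathcal V_s$ such that $\mathbb P_{\theta,v_K}(\hat\theta_N^{\rm lin}-\theta\ge cK^{-2-2s})\to1$.*

*Proof.* Apply Lemma 3.2 with $Q=\lceil mK\rceil$ for a constant $m\ge4$. The numerator has mean $T\sum|k|^2$ and variance $O(K^d)$. The denominator has mean $T\sum|k|^2(\theta+\delta)^{-1}(1+O(\delta/m))$. Its variance is at most a multiple of $\sum|k|^{8+8\gamma}\int S_{kk}^2\lesssim K^{d+2}$. Thus

$$\hat\theta_N^{\rm lin}=\theta+\delta+O(\delta/m)+O_{\mathbb P}(K^{-1-d/2}).$$

Fix $m$ large. Then $\delta$ is of order $K^{-2-2s}$, and $2+2s<1+d/2$. □

## 4 Quadratic Statistics

Our estimator is based on weighted integrals of the spectral densities $S_{kk}$. Here we expand these integrals in powers of $v$ and bound the error of their empirical versions. From now on we assume:

$(G_{s,\gamma})$ Either $\gamma<(d+2)/4$, or $s>2\gamma-(d+6)/4$.

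Set $\kappa=0$ if $\gamma<(d+2)/4$, and $\kappa=1+2s-d/2$ otherwise. In the latter case, $(G_{s,\gamma})$ means that $\kappa>4\gamma-d-2\ge0$, and in particular $s>(d-2)/4$. In both cases $0\le\kappa\le2s$ and

$$\sum_{0<|k|\le K}|k/K|^{2-4\gamma}\lesssim K^{d+\kappa}.\tag{4.1}$$

We write

$$r_K=K^{-\rho}+K^{-3-2s},\qquad\Lambda=\Lambda_0K^{d+2-2\rho},$$

where the constant $\Lambda_0\ge1$ is chosen in Section 5. Since $2\le\rho\le1+d/2$, we have $1\le\Lambda\lesssim K^d$ and $K^{-d}\le K^{-\rho}$. Furthermore,

$$K^{\kappa-3-2s}\le r_K,\qquad K^{-1-d/2}\Lambda^{1/2}\lesssim K^{-\rho},\qquad(K^2\Lambda)^{-1-s}\le K^{-\rho}.\tag{4.2}$$

Fix an integer $n_0\ge4d+8\gamma+2s$, and then a large integer $L$. Finitely many lower bounds on $L$ appear below, and each depends only on $d,\gamma,s$ and $n_0$. Put $\ell=2^{-L-1}$, and let $M$ be the largest power of two not exceeding $\ell K/(8n_0)$.

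### 4.1 Test Functions

Let $h(\tau)=\min\{|\tau|^L,\tau^2\}$. A real function $f(\xi,\tau)$ on $\mathbb R^d\times\mathbb R$ is called *admissible* if:

- it is even in $\xi$ and even in $\tau$;
- it is supported in $\{\ell\le|\xi|\le1,\ |\tau|\le C\Lambda\}$;
- it is smooth for $\tau\neq0$, with $|\partial_\xi^\beta(\tau\partial_\tau)^jf|\le C_{\beta,j}\,h(\tau)$ for all $\beta$ and $j$.

The function may depend on $K$ and on further parameters, but the constants may not. We associate with $f$ the quantities

$$\phi_k(\omega)=K^{4\gamma+2-d}f(k/K,\omega/K^2),\qquad\Psi(f)=\sum_k\int\phi_k(\omega)S_{kk}(\omega)\,\mathrm d\omega.$$

Fix a real $\zeta_1\in C_c^\infty((T/3,2T/3))$ with integral one, and a real even $\zeta_2\in C_c^\infty((-T/3,T/3))$ which equals one near zero. With $\hat\phi_k(t')=\int\phi_k(\omega)e^{-i\omega t'}\mathrm d\omega$, the lag-window estimator of $\Psi(f)$ is

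$$Y(f)=\sum_k\iint\zeta_1(t)\zeta_2(t')\hat\phi_k(t')\,x_k(t+t')\overline{x_k(t)}\,\mathrm dt'\,\mathrm dt.$$

It is real, linear in $f$, and a function of the data.

We also use Richardson extrapolation. For an admissible $f$ supported in $|\xi|\ge1/2$, set

$$f^{[r]}(\xi,\tau)=r^{d-2-4\gamma}f(r\xi,r^2\tau),\qquad f^\sharp=\sum_{i=0}^Lc_if^{[2^i]}.$$

Here the $c_i$ solve the Vandermonde system $\sum_ic_i=1$, $\sum_ic_i2^{il}=0$ for $1\le l\le L$. The function $f^\sharp$ is admissible. Passing from $f$ to $f^{[r]}$ amounts to replacing $K$ by $K/r$ in the definition of $\phi_k$.

### 4.2 Expansion in the Velocity

We rescale by $\xi=k/K$ and $\tau=\omega/K^2$. With $D=-i\nabla/K$, let

$$\mathsf G=(i\tau+\theta|D|^2)^{-1},\qquad\mathsf B=|D|^{-2\gamma},\qquad\mathsf R=K^2\mathcal R(K^2\tau),\qquad\mathsf S=\mathsf R\mathsf B^2\mathsf R^*.$$

Then $S(K^2\tau)=K^{-4-4\gamma}\mathsf S(\tau)$ and $\Psi(f)=K^{-d}\int\operatorname{tr}(f(D,\tau)\mathsf S(\tau))\,\mathrm d\tau$.

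For bounded, real, divergence-free fields $v_1,v_2,\dots$, put $\mathsf V_j=-iv_j\cdot D$ and define the multilinear expressions

$$\mathsf T_j(v_1,\dots,v_j)=\mathsf G\mathsf V_1\mathsf G\cdots\mathsf V_j\mathsf G,\qquad\mathsf T_0=\mathsf G,$$

$$\mathsf S_n=\sum_{j=0}^n\mathsf T_j(v_1,\dots,v_j)\,\mathsf B^2\,\mathsf T_{n-j}(v_n,\dots,v_{j+1})^*,\qquad\Psi_n(f)=K^{-d}\int\operatorname{tr}\big(f(D,\tau)\mathsf S_n\big)\,\mathrm d\tau.$$

Unless stated otherwise, all fields are equal to $v$. We have

$$\|\mathsf G\|\le|\tau|^{-1},\qquad\|\mathsf V_j\mathsf G\|\lesssim|\tau|^{-1/2}\|v_j\|_\infty.\tag{4.3}$$

Hence the Neumann series converges for $|\tau|\ge1/K$:

$$\mathsf R=\sum_{j\ge0}K^{-j}\mathsf T_j,\qquad\|K^{-j}\mathsf T_j\|\le|\tau|^{-1}(CK^{-1/2})^j.\tag{4.4}$$

**Lemma 4.1.** *Let $P$ be the projection onto the modes with $|\xi|\le1$. If $\|v_i\|_\infty\le1$ for all $i$, then for $j\ge1$ and $\tau\ne0$,*

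$$\|P\mathsf T_j\mathsf B\|_{\rm HS}\le C^jK^{(d+\kappa)/2}|\tau|^{-2-(j-1)/2}.\tag{4.5}$$

*For admissible $f$ and $2\le n<n_0$,*

$$K^{-d}\big|\operatorname{tr}(f(D,\tau)\mathsf S_n)\big|\lesssim K^\kappa h(\tau)|\tau|^{-3-n/2}.\tag{4.6}$$

*The right-hand side of (4.6) has integral $O(K^\kappa)$.*

*Proof.* We have $\|\mathsf V_iP\|\le1$, and $\|P\mathsf V_i\|\le1$ by skew-symmetry. By (4.3), the operator

$$P\mathsf T_j=\mathsf G(P\mathsf V_1)\mathsf G(\mathsf V_2\mathsf G)\cdots(\mathsf V_j\mathsf G)$$

has norm at most $C^j|\tau|^{-2-(j-1)/2}$. Its rank is $O(K^d)$, and $\|\mathsf B(1-P)\|\le1$. This bounds $P\mathsf T_j\mathsf B(1-P)$. For the remaining part, write

$$\mathsf T_j\mathsf BP=\mathsf G(\mathsf V_1\mathsf G)\cdots(\mathsf V_{j-1}\mathsf G)(\mathsf V_j\mathsf BP)\mathsf G.$$

By (4.1), $\|\mathsf V_j\mathsf BP\|^2_{\rm HS}\lesssim K^{d+\kappa}$. This proves (4.5).

The terms $0<j<n$ of $\mathsf S_n$ satisfy (4.6) by (4.5) and the Cauchy–Schwarz inequality. For $j\in\{0,n\}$, the diagonal operator $f(D,\tau)\mathsf B^2\mathsf G$ has trace norm $O(K^dh(\tau)/|\tau|)$. Moreover,

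$$\|P\mathsf T_nP\|=\|\mathsf G(P\mathsf V_1)\mathsf G(\mathsf V_2\mathsf G)\cdots(\mathsf V_{n-1}\mathsf G)(\mathsf V_nP)\mathsf G\|\lesssim|\tau|^{-2-n/2}.$$

This gives (4.6). The bound is integrable at infinity because $n\ge2$, and at zero because $L$ is large. □

**Proposition 4.2.** *For admissible $f$,*

$$\Psi(f)=\Psi_0(f)+\sum_{n=2}^{n_0-1}K^{-n}\Psi_n(f)+O(K^{-d}).\tag{4.7}$$

*For $2\le n<n_0$, we have $|\Psi_n(f)|\lesssim1$. If $f$ is supported in $|\xi|\ge1/2$, then also $|\Psi_n(f^\sharp)|\lesssim K^{\kappa-2s}$.*

*Proof.* *Step 1: the expansion.* On $|\tau|\le1/K$ we have $|f|\lesssim|\tau|^L$. By (2.3) and (4.6), this region contributes $O(K^{-d})$ to $\Psi$ and to $\Psi_n$, $2\le n<n_0$, if $L$ is large. The same holds for $n=0,1$, because the diagonals of $\mathsf S_0$ and $\mathsf S_1$ are bounded on the support of $f$.

For $|\tau|\ge1/K$, (4.4) and $\|\mathsf B\|=K^{2\gamma}$ give

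$$\Big\|\mathsf S-\sum_{n<n_0}K^{-n}\mathsf S_n\Big\|\lesssim\tau^{-2}K^{4\gamma-n_0/2}.$$

This remainder contributes $O(\Lambda K^{4\gamma-n_0/2})=O(K^{-d})$.

The diagonal of $\mathsf S_1$ is that of $\mathsf S_0$ multiplied by $2\operatorname{Re}\big(-i\xi\cdot\hat v_0/(i\tau+\theta|\xi|^2)\big)$. This factor is odd in $\tau$, so $\Psi_1(f)=0$. This proves (4.7).

*Step 2: dyadic decomposition.* For $s=0$, the remaining claims follow from Lemma 4.1. Let $s>0$, and write $v=\sum_{j\ge0}v^{(j)}$ with $v^{(0)}=v_{\le1}$ and $v^{(j)}=v_{\le2^j}-v_{\le2^{j-1}}$. Then $\|v^{(j)}\|_\infty\lesssim2^{-js}$.

Expand $\Psi_n$ multilinearly, and consider the index tuples $(j_1,\dots,j_n)$ with maximum $J$. The trace vanishes unless frequencies of the $n$ fields can add up to zero. This forces a second index to be at least $J-C$. Over the tuples that contribute,

$$\sum\ \prod_{i=1}^n\|v^{(j_i)}\|_\infty\lesssim2^{-2Js}.\tag{4.8}$$

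By Lemma 4.1, the tuples with $2^J>M$ contribute $O(K^{\kappa-2s})$ in total. Recall that $\kappa\le2s$.

*Step 3: low frequencies.* Let $2^J\le M$, and let $v_1,\dots,v_n$ have frequencies at most $2^J$. By (2.1), the multilinear form equals

$$\sum_{q_1+\dots+q_n=0}m_K\Big(\frac{q_1}K,\dots,\frac{q_n}K\Big)\big[\hat v_1(q_1),\dots,\hat v_n(q_n)\big],\qquad m_K(\eta)=K^{-d}\!\!\sum_{\xi\in K^{-1}\mathbb Z^d}\int f(\xi,\tau)\,\sigma(\xi,\tau,\eta)\,\mathrm d\tau.$$

The tensor $\sigma$ is a finite sum of products. Each product has $n$ factors $\pm i\xi'$, $n+2$ factors $(\pm i\tau+\theta|\xi'|^2)^{-1}$ and one factor $|\xi'|^{-4\gamma}$, where every $\xi'$ has the form $\xi-\eta_1-\dots-\eta_l$. In particular,

$$\sigma(r\xi,r^2\tau,r\eta)=r^{-4-4\gamma-n}\sigma(\xi,\tau,\eta).\tag{4.9}$$

If all $|\eta_i|\le\ell/(2n_0)$, then $\ell/2\le|\xi'|\le2$ on the support of $f$. There, $\sigma$ and all its derivatives in $(\xi,\eta)$ are $O((1+|\tau|)^{-4})$. So $\int f\sigma\,\mathrm d\tau$ has bounded derivatives of every order, and it is compactly supported in $\xi$. By Poisson summation, $m_K$ differs from

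$$m(\eta)=\iint f\sigma\,\mathrm d\tau\,\mathrm d\xi$$

by $O(K^{-L})$, and the same holds for each derivative.

Consider the function $\eta\mapsto m_K(2^J\eta/K)\prod_i\varphi(\eta_i/2)$. It has a fixed compact support and bounded derivatives of every order. It is therefore the Fourier transform of a kernel with $L^1$-norm $O(1)$. The multilinear form is the integral of this kernel against

$$(y_1,\dots,y_n)\mapsto\int_{\mathbb T^d}v_1(x-2^{-J}y_1)\otimes\dots\otimes v_n(x-2^{-J}y_n)\,\mathrm dx.$$

Thus it is $O(\prod_i\|v_i\|_\infty)$. Together with (4.8) and Step 2, this gives $|\Psi_n(f)|\lesssim1$.

For $f^\sharp$, (4.9) shows that $m(\eta)$ is replaced by $\sum_ic_i2^{in}m(2^i\eta)$. The Taylor coefficients of this function at zero vanish up to degree $L-n$. The derivatives above, and hence the $L^1$-norm of the kernel, are then $O((2^J/K)^{L-n})$. For $L>n_0+2s$,

$$\sum_{2^J\le M}(2^J/K)^{L-n}\,2^{-2Js}\lesssim K^{-2s}.$$

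Together with Step 2, this proves the last claim. □

### 4.3 The Stochastic Error

**Proposition 4.3.** *For admissible $f$, $\ \mathbb E|Y(f)-\Psi(f)|^2\lesssim r_K^2$.*

*Proof.* Let $\Pi$ and $P'$ project onto the modes with $\ell\le|\xi|\le1$ and $|\xi|\le\ell/2$, respectively. We first show that

$$\|\Pi\mathsf S(\tau)\Pi\|_{\rm HS}\lesssim K^{d/2}\tau^{-2}+K^{d+\kappa-2-2s}\tau^{-4}\qquad(|\tau|\ge1/K).\tag{4.10}$$

The operator $\Pi\mathsf R\mathsf B^2(1-P')\mathsf R^*\Pi$ has norm $O(\tau^{-2})$ and rank $O(K^d)$, which gives the first term. The rest has Hilbert–Schmidt norm at most $\|\Pi\mathsf R\mathsf BP'\|^2_{\rm HS}$.

For $j<n_0$, the operator $\Pi\mathsf T_jP'$ vanishes if all fields are replaced by $v_{\le M}$. By multilinearity, $\Pi\mathsf T_j\mathsf BP'$ therefore satisfies (4.5) with the additional factor $\|v-v_{\le M}\|_\infty\lesssim K^{-s}$. For $j\ge n_0\ge2s+1$ we use (4.5) itself and $|\tau|\ge1/K$. Summing the series (4.4), we get

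$$\|\Pi\mathsf R\mathsf BP'\|_{\rm HS}\lesssim K^{-1-s}K^{(d+\kappa)/2}\tau^{-2}.$$

This proves (4.10).

Next, $\zeta_2\hat\phi_k$ is the Fourier transform of a function $\tilde\phi_k$. This function is the convolution of $\phi_k$ with a fixed Schwartz function that has integral one and vanishing higher moments. As $\partial_\tau^Lf$ is bounded, Taylor's formula gives

$$\|\tilde\phi_k-\phi_k\|_\infty\lesssim K^{4\gamma+2-d-2L}.$$

By (2.2) and (2.3), $\mathbb EY(f)=\sum_k\int\tilde\phi_kS_{kk}=\Psi(f)+O(K^{-d})$.

Wick's theorem yields

$$\operatorname{Var}Y(f)=\sum_{k,l}\iint|\hat\zeta_1(\omega-\omega')|^2\,\tilde\phi_k(\omega)\big(\tilde\phi_l(\omega)+\tilde\phi_l(\omega')\big)S_{kl}(\omega)\overline{S_{kl}(\omega')}\,\mathrm d\omega\,\mathrm d\omega'.$$

With $p(\omega)=\|\Pi S(\omega)\Pi\|_{\rm HS}$, it follows that

$$\operatorname{Var}Y(f)\le2\iint|\hat\zeta_1(\omega-\omega')|^2\max_k|\tilde\phi_k(\omega)|^2\,p(\omega)p(\omega')\,\mathrm d\omega\,\mathrm d\omega'.$$

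Since $p\le\operatorname{tr}(\Pi S\Pi)$, (2.3) gives $\int p\lesssim K^d$. For large $L$, we may thus do the following at a cost of $O(K^{-2d})$:

- replace $\tilde\phi_k$ by $\phi_k$;
- discard $|\omega|\le2K$, where $|f|\lesssim K^{-L}$;
- discard $|\omega-\omega'|\ge K$, because $\hat\zeta_1$ decays rapidly.

In the remaining region, $|\omega'|\ge|\omega|/2\ge K$, and (4.10) applies to both factors. Hence

$$\begin{aligned}\operatorname{Var}Y(f)&\lesssim K^{-2d}+K^{-2d-2}\int_{|\tau|\le C\Lambda}h(\tau)^2\big(K^d\tau^{-4}+K^{2(d+\kappa-2-2s)}\tau^{-8}\big)\,\mathrm d\tau\\&\lesssim K^{-d-2}\Lambda+K^{2(\kappa-3-2s)}.\end{aligned}$$

Now apply (4.2). □

## 5 Diffusivity Estimation

After extrapolation, the terms of order at least three in (4.7) are $O(r_K)$. For $s<(d-2)/4$, however, the bound $K^{-2-2s}$ on the second-order term is too weak. We now construct a test function for which this term cancels for every velocity field, up to truncation and discretization errors.

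### 5.1 Cancellation of the Second-Order Term

For $a,b>0$, let

$$\Gamma(a,b,y)=-2\operatorname{Re}\frac1{(iy+a)(iy+b)}+\frac{(a/b)^{2\gamma}}{y^2+b^2}.$$

By (2.1) and skew-symmetry, the diagonal of $\mathsf S_2$ at $\tau=\theta y$ is

$$(\mathsf S_2)_{kk}=\theta^{-2}(\mathsf S_0)_{kk}\sum_{q\ne k}|\xi\cdot\hat v_q|^2\,\Gamma\big(|\xi|^2,|\xi-q/K|^2,y\big).\tag{5.1}$$

The first part of $\Gamma$ comes from $\mathsf T_2\mathsf B^2\mathsf T_0^*$ and its adjoint, and the second from $\mathsf T_1\mathsf B^2\mathsf T_1^*$.

We do not make (5.1) vanish for each $k$ separately. Instead, we choose weights that turn it into a divergence in $\xi$. The relevant operator is

$$\mathcal D_a=4a\partial_a^2+2(d+2)\partial_a,$$

which satisfies, for $e\in\mathbb R^d$,

$$\Delta_\xi\big[(\xi\cdot e)\,u(|\xi|^2)\big]=(\xi\cdot e)\,(\mathcal D_au)(|\xi|^2).\tag{5.2}$$

Fix a nonzero function $\psi\ge0$ in $C_c^\infty((1/4,1))$.

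**Lemma 5.1.** *There is a real function $g(a,y)$, even in $y$, smooth for $y\ne0$ and vanishing for $a\notin\operatorname{supp}\psi$, with the following properties.*

*(i) $|\partial_a^i(y\partial_y)^jg|\le C_{ij}\min\{1,|y|^L\}$ for all $i,j$. There are a finite set $\mathcal N\subset[0,L)$ and bounded functions $g_\nu$ such that*

$$g(a,y)=\sum_{\nu\in\mathcal N}g_\nu(a)|y|^{-\nu}+O(|y|^{-L})\qquad(|y|\ge1).$$

*(ii) $\displaystyle\frac1\pi\int g(a,y)\frac a{y^2+a^2}\,\mathrm dy=\psi(a)$.*

*(iii) For $a,b>0$,*

$$\frac1\pi\int g(a,y)\Gamma(a,b,y)\,\mathrm dy=(\mathcal D_a-\mathcal D_b)U(a,b).$$

*Here $U(a,b)=\sum_i\alpha_i(a)\beta_i(b/a)$ is a finite sum, $\alpha_i\in C_c^\infty((1/4,1))$, and the $\beta_i$ are rational functions that vanish at infinity and have no pole except $-1$.*

*Proof.* *Step 1: reduction.* We obtain $g$ from a function $\mathcal G(a,z)$ which, in $z$, is bounded and continuous on $\{\operatorname{Re}z\ge0\}$, holomorphic in the interior and real on $(0,\infty)$. Put $g(a,y)=\operatorname{Re}\mathcal G(a,iy/a)$. This is even in $y$, and Poisson's formula for the half-plane reads

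$$\frac1\pi\int g(a,y)\frac b{y^2+b^2}\,\mathrm dy=\mathcal G(a,b/a).$$

So (ii) means that $\mathcal G(a,1)=\psi(a)$. For $a\ne b$, partial fractions give

$$\Gamma=\frac2{b-a}\Big(\frac b{y^2+b^2}-\frac a{y^2+a^2}\Big)+\frac{(a/b)^{2\gamma}}{y^2+b^2}.$$

Set $z=b/a$ and $E(z)=2+(z-1)z^{-1-2\gamma}$, with the principal branch. If (ii) holds, then

$$\frac a\pi\int g\,\Gamma\,\mathrm dy=\frac{E(z)\mathcal G(a,z)-2\psi(a)}{z-1}.$$

On the other hand, for $U(a,b)=u(a,b/a)$ the chain rule gives $a(\mathcal D_a-\mathcal D_b)U=\mathcal Mu$, where

$$\mathcal M=4z(z-1)\partial_z^2-2(d+2)\partial_z+(4-2d-8\mathcal E)z\partial_z+4\mathcal E^2+2d\,\mathcal E,\qquad\mathcal E=a\partial_a.$$

We therefore define

$$\mathcal G(a,z)=\frac{(z-1)\,\mathcal Mu(a,z)+2\psi(a)}{E(z)}.\tag{5.3}$$

Since $E(1)=2$, this satisfies $\mathcal G(a,1)=\psi(a)$. Both (ii) and (iii) follow once $u$ is chosen so that (5.3) is bounded and holomorphic. The case $a=b$ in (iii) then follows by continuity.

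*Step 2: removal of the poles.* In the closed right half-plane, $|E(z)|\to\infty$ as $z\to0$. As $z\to\infty$, $E(z)$ tends to $2$ if $\gamma>0$ and to $3$ if $\gamma=0$. Since $E$ is holomorphic off $(-\infty,0]$, it has finitely many zeros in the closed half-plane. Let $\mathcal Z$ consist of these zeros and the point $0$. This set is invariant under conjugation and does not contain $1$.

Let $L'\ge L$ exceed the multiplicities of the zeros. We want $\mathcal Mu-2\psi/(1-z)$ to vanish to order $L'$ at each $z_0\in\mathcal Z$. Write $u=\sum_lu_l(a)(z-z_0)^l$. The coefficient of $(z-z_0)^l$ in $\mathcal Mu$ is

$$\begin{aligned}&4z_0(z_0-1)(l+2)(l+1)\,u_{l+2}+(\text{terms in }u_l,u_{l+1})&&\text{if }z_0\ne0,\\&-(l+1)(4l+2d+4)\,u_{l+1}+(\text{terms in }u_l)&&\text{if }z_0=0.\end{aligned}$$

The terms in parentheses are polynomials in $\mathcal E$ applied to the indicated coefficients. The leading factors are nonzero. Starting from $u_0=u_1=0$ in the first case and from $u_0=0$ in the second, we can thus solve recursively for $u_0,\dots,u_{L'+1}$. Each of these is a linear combination of the functions $\mathcal E^i\psi$.

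Let $m$ be the total number of prescribed coefficients. By Hermite interpolation, there is a unique polynomial $p(a,\cdot)$ of degree less than $m$ such that

$$u(a,z)=\frac{p(a,z)}{(1+z)^{m+1}}$$

has these Taylor coefficients on $\mathcal Z$. The data at conjugate points are conjugate, so $p$ has real coefficients. They are again linear combinations of the $\mathcal E^i\psi$. Hence $U$ has the form stated in (iii).

*Step 3: bounds.* The numerator in (5.3) is rational in $z$, with no pole except $-1$. It is $O(1/z)$ at infinity and vanishes to order $L'$ on $\mathcal Z$. So the singularities of $\mathcal G$ at the zeros of $E$ are removable.

Near zero, $1/E=z^{1+2\gamma}/(2z^{1+2\gamma}+z-1)$ is bounded together with all its $z\partial_z$-derivatives. Near infinity, $\mathcal G$ is a convergent power series in $1/z$ and, if $\gamma>0$, in $z^{-2\gamma}$. Thus $\mathcal G$ has the properties required in Step 1, and (i) holds. □

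Choose an even function $\chi\in C_c^\infty((-2,2))$, equal to one on $[-1,1]$, such that

$$\int(1-\chi(y))\,|y|^{-2-\nu-2l}\,\mathrm dy=0\qquad(\nu\in\mathcal N,\ 0\le l<L).\tag{5.4}$$

This can be arranged by modifying $\chi$ on $1<|y|<2$, since distinct powers are linearly independent there. For a trial value $\vartheta\in\Theta$, define

$$f_\vartheta(\xi,\tau)=g\Big(|\xi|^2,\frac\tau\vartheta\Big)\,\chi\Big(\frac\tau{\vartheta\Lambda}\Big)\,|\xi|^{4\gamma}\big(\tau^2+\vartheta^2|\xi|^4\big).$$

By Lemma 5.1 (i), $f_\vartheta$ and $\partial_\vartheta f_\vartheta$ are admissible, uniformly in $\vartheta\in\Theta$ and $\Lambda\ge1$. Both are supported in $|\xi|\ge1/2$.

**Proposition 5.2.** *At the true diffusivity, $K^{-2}|\Psi_2(f_\theta^\sharp)|\lesssim K^{-\rho}$.*

*Proof.* If $s\ge(d-2)/4$, then $K^{\kappa-2-2s}\le K^{-1-d/2}$, and Proposition 4.2 suffices. So let $s<(d-2)/4$. Then $\kappa=0$, and $\Lambda$ grows like a positive power of $K$.

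It is enough to treat $f_\theta$. Indeed, $K^{-2}\Psi_2(f_\theta^{[r]})$ equals $K^{-2}\Psi_2(f_\theta)$ with $K$ replaced by $K/r$ and $\Lambda$ unchanged.

Write $a=|\xi|^2$ and $b=|\xi-q/K|^2$. By (5.1),

$$\Psi_2(f_\theta)=\frac1{\theta K^d}\sum_q\sum_{\xi\ne q/K}|\xi\cdot\hat v_q|^2\int g(a,y)\,\chi(y/\Lambda)\,\Gamma(a,b,y)\,\mathrm dy.\tag{5.5}$$

We split $\chi=1-(1-\chi)$.

*The term without cutoff.* Fix $q$, let $\eta=q/K$, and let $e$ be the real or the imaginary part of $\hat v_q$. Then $e\cdot\eta=0$. By Lemma 5.1 (iii), we have to sum the function

$$F(\xi)=(\xi\cdot e)^2\,\big[(\mathcal D_a-\mathcal D_b)U\big]\big(|\xi|^2,|\xi-\eta|^2\big)$$

over $K^{-1}\mathbb Z^d$. The point $\xi=\eta$ may be included, since $F(\eta)=0$.

Put $\tilde U(\xi,\xi')=(\xi\cdot e)(\xi'\cdot e)\,U(|\xi|^2,|\xi'|^2)$. By (5.2),

$$F(\xi)=\big[(\Delta_\xi-\Delta_{\xi'})\tilde U\big](\xi,\xi-\eta)=\operatorname{div}\Big(\big[(\nabla_\xi-\nabla_{\xi'})\tilde U\big](\xi,\xi-\eta)\Big).$$

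The vector field on the right is smooth and compactly supported, so $\int F\,\mathrm d\xi=0$.

The function $F$ is supported in the unit ball. Since $\beta_i^{(l)}(z)=O((1+z)^{-l})$ for $z\ge0$, each derivative of $F$ is $O(|e|^2)$, uniformly in $\eta$. Poisson summation gives $K^{-d}\sum_\xi F(\xi)=O(K^{-d}|e|^2)$. As $\sum_q|\hat v_q|^2\le R^2$, this part of (5.5) is $O(K^{-d})$.

*The truncation error.* We claim that

$$\Big|\int\big(1-\chi(y/\Lambda)\big)\,g\,\Gamma\,\mathrm dy\Big|\lesssim\frac{1+b^{-2\gamma}}\Lambda\,\min\Big\{1,\frac{1+b}\Lambda\Big\}^L.\tag{5.6}$$

Only $|y|\ge\Lambda$ contributes. If $1+b\ge\Lambda/2$, the claim follows from $|\Gamma|\lesssim(1+b^{-2\gamma})y^{-2}$. Otherwise, geometric series give

$$\Gamma=\sum_{l\ge0}\Gamma_l(a,b)\,y^{-2-2l},\qquad|\Gamma_l|\lesssim(l+1)(1+b^{-2\gamma})(1+b)^{2l}.$$

By Lemma 5.1 (i), $g\Gamma$ is then a linear combination of the powers in (5.4), up to an error $O\big((1+b^{-2\gamma})(1+b)^L|y|^{-2-L}\big)$. The powers integrate to zero against $1-\chi(y/\Lambda)$, and (5.6) follows.

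Incompressibility gives $|\xi\cdot\hat v_q|^2\le\min\{1,b\}|\hat v_q|^2$. By (4.1) with $\kappa=0$,

$$K^{-d}\sum_{|\xi|\le1,\ \xi\ne q/K}\min\{1,b\}\,(1+b^{-2\gamma})\lesssim1,$$

uniformly in $q$. Set $Q=K\Lambda^{1/2}$. A dyadic summation with (2.4) now yields

$$\begin{aligned}K^{-2}|\Psi_2(f_\theta)|&\lesssim K^{-d}+Q^{-2}\sum_q|\hat v_q|^2\min\Big\{1,\frac{K+|q|}Q\Big\}^{2L}\\&\lesssim K^{-d}+\Lambda^{-L}+Q^{-2-2s}.\end{aligned}$$

For large $L$, this is $O(K^{-\rho})$ by (4.2). □

### 5.2 The Estimator

For $v=0$ and diffusivity $\vartheta$, the value of $\Psi(f)$ is the known quantity

$$\Psi_0^\vartheta(f)=K^{-d}\sum_\xi\int\frac{f(\xi,\tau)\,|\xi|^{-4\gamma}}{\tau^2+\vartheta^2|\xi|^4}\,\mathrm d\tau.$$

In particular, $\Psi_0=\Psi_0^\theta$. Our estimating function is

$$Z(\vartheta)=Y(f_\vartheta^\sharp)-\Psi_0^\vartheta(f_\vartheta^\sharp).$$

We first check that it identifies $\theta$ locally. We can write

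$$(\Psi_0^\theta-\Psi_0^\vartheta)(f^\sharp_\vartheta)=(\vartheta^2-\theta^2)\,I_K(\vartheta,\theta),$$

where $I_K$ is a Riemann sum in $\xi$. Replacing the sum by an integral costs $O(1/K)$. The integral is invariant under $f\mapsto f^{[r]}$, so $f_\vartheta^\sharp$ can be replaced by $f_\vartheta$. Removing $\chi$ costs $O(1/\Lambda)$. Hence

$$I_K(\vartheta,\theta)=\iint g\Big(|\xi|^2,\frac\tau\vartheta\Big)\frac{|\xi|^4}{\tau^2+\theta^2|\xi|^4}\,\mathrm d\tau\,\mathrm d\xi+O\big(K^{-1}+\Lambda^{-1}\big),$$

with constants independent of $\Lambda_0$.

The double integral is continuous on $\Theta^2$. By Lemma 5.1 (ii), it equals $\pi\theta^{-1}\int|\xi|^2\psi(|\xi|^2)\,\mathrm d\xi>0$ for $\vartheta=\theta$. We can therefore fix $\Lambda_0\ge1$ and $\epsilon_0,c_*>0$ such that for large $K$,

$$I_K(\vartheta,\theta)\ge c_*\qquad\text{whenever }|\vartheta-\theta|\le2\epsilon_0.\tag{5.7}$$

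To localize, fix a smooth nonzero function $f^\circ\ge0$, even in each variable and supported in $\{1/2\le|\xi|\le1,\ 1\le|\tau|\le2\}$. The function

$$\mu(\vartheta)=\iint\frac{f^\circ(\xi,\tau)\,|\xi|^{-4\gamma}}{\tau^2+\vartheta^2|\xi|^4}\,\mathrm d\tau\,\mathrm d\xi$$

is continuous and strictly decreasing. Let $\tilde\theta_K$ minimize $|Y(f^\circ)-\mu(\vartheta)|$ over $\Theta$. Finally, let $\hat\theta_K^{\rm adv}$ be the smallest minimizer of $|Z|$ on $\Theta\cap[\tilde\theta_K-\epsilon_0,\tilde\theta_K+\epsilon_0]$.

**Theorem 5.3.** *Let $d\ge2$, and let $\gamma\ge0$ and $s\ge0$ satisfy $(G_{s,\gamma})$. Then*

$$\lim_{C\to\infty}\ \limsup_{K\to\infty}\ \sup_{\theta\in\Theta,\,v\in\mathcal V_s}\mathbb P_{\theta,v}\Big(|\hat\theta_K^{\rm adv}-\theta|>C\big(K^{-\rho}+K^{-3-2s}\big)\Big)=0.$$

*Proof.* By Propositions 4.2 and 4.3, $Y(f^\circ)\to\mu(\theta)$ in probability, uniformly in $(\theta,v)$. So the event $\Omega_K=\{|\tilde\theta_K-\theta|\le\epsilon_0\}$ has probability tending to one uniformly.

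Decompose

$$Z(\vartheta)=(\vartheta^2-\theta^2)I_K(\vartheta,\theta)+Z_1(\vartheta)+Z_2(\vartheta),$$

where $Z_1(\vartheta)=(Y-\Psi)(f_\vartheta^\sharp)$ and $Z_2(\vartheta)=(\Psi-\Psi_0)(f_\vartheta^\sharp)$. The derivatives of $Z_1$ and $Z_2$ are given by the same expressions with the admissible function $\partial_\vartheta f_\vartheta^\sharp$.

Proposition 4.3 and the Sobolev inequality on $\Theta$ give

$$\mathbb E\sup_\Theta|Z_1|^2\lesssim\int_\Theta\mathbb E\big[Z_1(\vartheta)^2+Z_1'(\vartheta)^2\big]\,\mathrm d\vartheta\lesssim r_K^2.$$

Proposition 4.2 gives $\sup_\Theta|Z_2'|\lesssim K^{-2}$. Combined with Proposition 5.2 and (4.2), it also gives

$$|Z_2(\theta)|\lesssim K^{-\rho}+K^{\kappa-3-2s}+K^{-d}\lesssim r_K.$$

On $\Omega_K$, the true value belongs to the interval of minimization. Hence $|Z(\hat\theta_K^{\rm adv})|\le|Z(\theta)|$ and $|\hat\theta_K^{\rm adv}-\theta|\le2\epsilon_0$. By (5.7),

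$$\big(2c_*\theta_--O(K^{-2})\big)\,|\hat\theta_K^{\rm adv}-\theta|\le2\sup_\Theta|Z_1|+2|Z_2(\theta)|.$$

The claim follows from Markov's inequality. □

**Corollary 5.4.** *Assume $(G_{s,\gamma})$, and let $d\le5$ or $s\ge d/4-1$. Then the minimax rate over $\Theta\times\mathcal V_s$, in the sense of Theorems 3.3 and 5.3, is $K^{-\rho}$, that is, $N^{-\rho/d}$. In particular, for every $d\ge2$ and $0\le\gamma<(d+2)/4$, the rate $N^{-1/2-1/d}$ is attainable if and only if $s\ge(d-2)/4$.*

*Proof.* It suffices to check that $\rho\le3+2s$. For $d\le5$, this follows from $(d+4)(1+s)\le9(1+s)\le(3+2s)^2$. For $s\ge d/4-1$, it follows from $1+d/2\le3+2s$. In the last statement, necessity holds in every dimension by Theorem 3.3. □

**Remark 5.5.**

(i) Let $d=3$, $\gamma<5/4$ and $s=0$. The worst-case error of $\hat\theta_N^{\rm lin}$ is at least of order $N^{-2/3}$. The minimax rate is $N^{-7/9}$, while the rate without advection is $N^{-5/6}$.

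(ii) In the same case, the estimator removes the eddy diffusivity of velocity modes up to wavenumber $K\Lambda^{1/2}$, which is of order $K^{7/6}$. These scales lie beyond the spatial resolution of the data. They are accessed through temporal frequencies up to order $K^{7/3}$, and the field $v$ is never estimated.

(iii) For every $d\ge2$ and $\gamma\ge0$, the hypotheses of Corollary 5.4 hold with $\rho=1+d/2$ once $s$ is large. Thus, in the present model, a sufficiently smooth unknown velocity causes no loss in rate. The bound $N^{-a}$, $a<1/d$, from [Pas21, Remark 2.21] can then be replaced by $N^{-1/2-1/d}$ through a change of estimator.

## 6 Further Research

The following questions are not settled here.

- Our bounds do not match if $\rho>3+2s$, which can only happen for $d\ge6$ and $s<d/4-1$. Terms of third and higher order in $v$ would have to be analyzed more precisely.
- If $(G_{s,\gamma})$ fails, the noise is smooth compared with the velocity, and we only have the lower bound.
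- The lower bound carries over to every larger model. It is open whether its rate can be attained with reaction terms, or with time-dependent or compressible flows.
- The estimator depends on $s$. Adaptation to unknown regularity and limit distributions remain to be studied.
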